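# The Parametric m out of n Bootstrap in Large Normal Models: Detection, Sieves, and the Size of the Resample

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many observations can be resampled from a fitted distribution if the bootstrap is to work for every statistic. The data are $n$ independent $\mathcal N(\mu,I_p)$ vectors, and the resample consists of $m$ independent $\mathcal N(\tilde\mu,I_p)$ vectors, where $\tilde\mu$ is an unrestricted estimate. The model for $\mu$ is any set closed under shrinking coordinates and changing their signs. Let $\epsilon_n$ be its minimax radius for testing $\mu=0$. We show that a bootstrap which works for all statistics, uniformly over the model, exists only if $m\epsilon_n^2\to0$, and does exist if $m\epsilon_n^2\log(e+n\epsilon_n^2)\to0$. The constants do not depend on the dimension or the model. The main step shows that every such model has a sieve whose approximation error and width are of order at most $\epsilon_n^2$, up to this logarithm. This also characterizes the testing radius to the same accuracy, without convexity. For general symmetric convex models the sufficient condition fails.

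**Key words and phrases:** Bootstrap, Gaussian sequence model, minimax testing, orthosymmetric set, sieve, sparsity.

## 1. Introduction

Drawing $m=o(n)$ observations without replacement consistently estimates the law of an arbitrary statistic of $m$ observations; see Politis and Romano (1994). Bickel, Götze and van Zwet (1997, theorem 3) showed that in a regular parametric model the same is true of i.i.d. resampling from the fitted distribution. For larger models they suggested resampling from a member of a sieve.

Their proof bounds the variational distance between the fitted and the true product measures. In a large model it therefore requires that $m$ times the squared error of estimation tend to 0. This is more than the bootstrap needs. The variational distance is attained by an event chosen with knowledge of the estimate, whereas the statistic being bootstrapped is fixed beforehand. Which feature of a model really limits $m$, and does a sieve reach the limit?

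We answer this for normal shift models. In this paper,

- We show that in every such model, a bootstrap which works for all statistics yields a test that detects alternatives at distance $o(m^{-1/2})$.
- We prove the converse, up to one logarithm, for every model closed under shrinking coordinates and changing their signs. The bootstrap is drawn from a submodel selected from a sieve, which need not be nested.
- For these models we characterize the minimax detection radius up to the same logarithm. A maximum of weighted chi square statistics always attains it to that accuracy.
- We exhibit symmetric convex models in which the detection radius tends to 0 but the bootstrap fails even for $m=1$.

The closest work on resampling that we know of is that of Axelrod, Garg, Han, Sharan and Valiant (2022). They enlarge a sample without being detected in variational distance, and find the scale $n/\sqrt p$ for an unrestricted normal mean. Their output need not be conditionally i.i.d., so their problem differs from ours. Badaracco et al. (2026, appendix A) calculate when a test notices the error of a fitted regular parametric model. Derumigny and Schmidt-Hieber (2023) bound the variance of estimates with small bias from below, a trade-off which is also present here.

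Detection radii are known for many particular models; see Lepski and Spokoiny (1999), Baraud (2002), Ingster and Suslina (2003), and Collier, Comminges and Tsybakov (2017). Addario-Berry, Broutin, Devroye and Lugosi (2010) compare averaging and maximum tests for combinatorial alternatives. The general results known to us assume convexity. Neykov (2023) finds the radius for quadratically convex orthosymmetric sets, where a single chi square test suffices. Jia and Polyanskiy (2025) compare testing with estimation on compact convex orthosymmetric sets. Our theorem 4 needs neither kind of convexity.

Section 2 gives the framework and the main theorem. Section 3 proves the lower bound. Section 4 constructs the sieve bootstrap, and section 5 shows that good sieves exist. Examples are in section 6 and conclusions in section 7. The proof of the existence theorem is in the appendix.

## 2. The parametric bootstrap and the detection radius

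Let $X_1,\ldots,X_n$, $n\ge2$, be i.i.d. $F_\mu=\mathcal N(\mu,I_p)$ with $\mu\in\mathcal M\subset R^p$ and $0\in\mathcal M$. Both $p$ and $\mathcal M$ may change with $n$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Products, powers and inequalities of vectors are coordinatewise. $Z$ and $Z'$ are independent standard normal vectors, and $c,C$ are positive absolute constants.

For a measurable function $h$ of $m$ observations with values in $[0,1]$, put $\theta_m(F)=E_Fh(X_1,\ldots,X_m)$. The parametric $m/n$ bootstrap estimates $\theta_m(F_\mu)$ by $\theta_m(F_{\tilde\mu})$. Here $\tilde\mu$ is any, possibly randomized, estimate with values in $R^p$. It need not lie in $\mathcal M$, and it does not depend on $h$. Define

$$R_{m,n}(\tilde\mu,\mu)=\sup_hE_\mu|\theta_m(F_{\tilde\mu})-\theta_m(F_\mu)|,\qquad R_{m,n}(\mathcal M)=\inf_{\tilde\mu}\sup_{\mu\in\mathcal M}R_{m,n}(\tilde\mu,\mu).\tag{2.1}$$

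We say that the bootstrap *can be made to work for all statistics* if $R_{m,n}(\mathcal M)\to0$.

Since $h$ may depend on the true $\mu$, this covers $h=1(T_m(X_1,\ldots,X_m,F_\mu)\le t)$. As with subsampling, replacing $F_\mu$ inside $T_m$ by an estimate is a separate step. For $T_m=\tau_m(t_m-t(F_\mu))$ with a continuous limit law, it is enough that $\tau_m(t_n-t(F_\mu))=o_P(1)$.

By sufficiency of the resample mean,

$$\theta_m(F_{\tilde\mu})-\theta_m(F_\mu)=H(\Delta)-H(0),\qquad\Delta=\sqrt m(\tilde\mu-\mu),\qquad H(x)=E\bar h(x+Z'),\tag{2.2}$$

where $\bar h$ ranges over all measurable maps from $R^p$ to $[0,1]$. Every such $H$ satisfies $|H(x)-H(x')|\le|x-x'|$.

The *detection radius* $\epsilon_n=\epsilon_n(\mathcal M)$ is the infimum of those $\epsilon>0$ for which some test $\psi$ based on $n$ observations has

$$E_0\psi+\sup\{E_\mu(1-\psi):\mu\in\mathcal M,\ |\mu|\ge\epsilon\}\le\tfrac14.\tag{2.3}$$

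An empty supremum is 0.

We call $\mathcal M$ *solid* if $\mu\in\mathcal M$ and $\nu^2\le\mu^2$ imply $\nu\in\mathcal M$. All convex orthosymmetric sets are solid. So are weak $\ell_q$ balls, the sparse and group sparse vectors, and the vectors whose support lies in a member of any given family of sets.

**Theorem 1:** *If $\mathcal M$ is solid then, for all $m\ge1$, $n\ge2$ and $p\ge1$,*

$$c\min(1,m\epsilon_n^2)\le R_{m,n}(\mathcal M)\le C\{m\epsilon_n^2\log(e+n\epsilon_n^2)\}^{1/2}.\tag{2.4}$$

The proof is completed in section 5. The logarithm disappears if we ask when the property of regular parametric models persists.

**Corollary:** *For a sequence of solid models, the bootstrap can be made to work for all statistics for every sequence $m=o(n)$ if and only if $n\epsilon_n^2=O(1)$.*

**Proof:** Sufficiency follows from the upper bound. If $n\epsilon_n^2\to\infty$ along a subsequence, apply the lower bound there with $m=\lceil\epsilon_n^{-2}\rceil=o(n)$. □

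## 3. When must the bootstrap fail?

No structure of $\mathcal M$ is needed in this section. The error $\Delta$ of a successful bootstrap can be very long. We show that two independent copies of it must nevertheless have a small inner product.

**Lemma 1:** *Suppose $R_{m,n}(\tilde\mu,\mu)\le\delta$, where $\delta>0$, and let $\eta=40\delta$. There is a function $g:R^p\to[0,1]$ such that*

$$Eg(\Delta)\ge1-2\eta,\qquad\|Eg(\Delta)\Delta\Delta^T\|\le2\eta.\tag{3.1}$$

**Proof:** Let $B$ be nonnegative definite with $\|B\|=1$. Take $\bar h(y)=\phi(y^TBy-\operatorname{tr}B)$, where $\phi$ is 0 below $-2$, is 1 above 3, and is linear in between.

Work in an eigenbasis of $B$, with eigenvalues $b_j\in[0,1]$. By the Poisson representation of the noncentral chi square, $(x+Z')^TB(x+Z')-\operatorname{tr}B$ is distributed as $T_0+S$. Here $T_0=\sum b_j(Z_j^2-1)$, and $S\ge0$ is independent of $T_0$ with

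$$Ee^{-S}=\exp\Big\{-\sum_j\frac{b_jx_j^2}{1+2b_j}\Big\}\le\exp(-x^TBx/3).$$

Since $\operatorname{Var}T_0=2$, we have $P(|T_0|\le2)\ge1/2$. Hence

$$H(x)-H(0)\ge\tfrac1{10}E\min(1,S)\ge\tfrac1{10}(1-e^{-x^TBx/3})\ge\tfrac1{40}\min(1,x^TBx).$$

Therefore, for every such $B$,

$$E\min(1,\Delta^TB\Delta)\le\eta.\tag{3.2}$$

The rest is a separation argument of the kind used in the Maurey–Nikishin factorization theorems (Maurey (1974)). Choose $K$ with $P(|\Delta|>K)\le\eta$. Consider all $g$ with values in $[0,1]$ which vanish for $|x|>K$ and have $Eg(\Delta)\ge1-2\eta$. The corresponding matrices $Eg(\Delta)\Delta\Delta^T$ form a nonempty convex set. Let $M_0$ be the element of smallest norm in its closure.

If $M_0\ne0$, put $B=M_0/\|M_0\|$. Then $\operatorname{tr}BM\ge\|M_0\|$ for every $M$ in the set. By (3.2), the function $g(x)=1(x^TBx\le1,\ |x|\le K)$ is admissible and its matrix has $\operatorname{tr}BM\le\eta$. Thus $\|M_0\|\le\eta$, and (3.1) follows. □

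**Theorem 2:** *Let $\mathcal M$ be any model and $\Pi$ any orthogonal projection. Suppose $R_{m,n}(\mathcal M)<\delta\le1/2560$. Then there is a test based on $2n$ observations of*

$$\mu\in\mathcal M,\ \Pi\mu=0\qquad\text{against}\qquad\mu\in\mathcal M,\ |\Pi\mu|^2\ge20000\,\delta/m,$$

*whose maximal error probabilities add to at most $1/4$. In particular,*

$$R_{m,n}(\mathcal M)\ge\min(1,m\epsilon_{2n}^2)/20000.\tag{3.3}$$

**Proof:** Take an estimate with maximal risk at most $\delta$, and compute it on two independent samples of size $n$ to get $\tilde\mu,\tilde\mu'$. Let $v=\sqrt m\,\Pi\mu$ and

$$T=m\langle\Pi\tilde\mu,\Pi\tilde\mu'\rangle=|v|^2+\langle v,\Delta\rangle+\langle v,\Delta'\rangle+\langle\Pi\Delta,\Pi\Delta'\rangle.$$

With $g$ as in lemma 1 and $M=Eg(\Delta)\Delta\Delta^T$,

$$Eg(\Delta)g(\Delta')(T-|v|^2)^2\le3(2v^TMv+\|\Pi M\Pi\|^2)\le12\eta(|v|^2+\eta).$$

Since $E\{1-g(\Delta)g(\Delta')\}\le4\eta$, we obtain

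$$P\big(\big|T-|v|^2\big|\ge t\big)\le4\eta+12\eta(|v|^2+\eta)/t^2.$$

Reject when $T\ge250\eta$. Use $t=250\eta$ if $v=0$, and $t=|v|^2/2$ if $|v|^2\ge500\eta$. The two error probabilities add to at most $8\eta+0.1<1/4$, because $\eta\le1/64$. For (3.3) take $\Pi=I_p$ and let $\delta$ decrease to $R_{m,n}(\mathcal M)$. □

## 4. A remedy: Resampling from a sieve

Identify a coordinate subspace with the indicator vector of its coordinates. We also allow fractional indicators. A *sieve* is a compact set $Q\subset[0,1]^p$ containing 0. Its approximation error and its width are

$$b(Q,\mu)=\min_{q\in Q}\langle1-q,\mu^2\rangle,\qquad w(Q)=E\max_{q\in Q}\langle q,\xi\rangle,\tag{4.1}$$

where $\xi_1,\ldots,\xi_p$ are independent with density $\frac12e^{-|x|}$.

We use two standard facts. First, $w(Q)\ge\frac12E|\langle q,\xi\rangle|$ for $q\in Q$. Jensen's inequality and Khintchine's inequality with constant $2^{-1/2}$ then give

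$$|q|\le3w(Q),\qquad q\in Q.\tag{4.2}$$

Second, if $\varphi_1,\ldots,\varphi_p$ have Lipschitz constant 1, then

$$E\max_{q\in Q}\sum_j\varphi_j(q_j)\xi_j\le E\max_{q\in Q}\langle q,\xi\rangle\tag{4.3}$$

for any compact $Q\subset R^p$. This is the contraction principle (Ledoux and Talagrand (1991), section 4.5), applied given the $|\xi_j|$.

*The sieve bootstrap.* Split the sample into parts of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$, with means $\bar X^{(1)}$ and $\bar X^{(2)}$.

i) With $Y=\sqrt{n_1}\bar X^{(1)}$, let $\hat q$ be a measurable maximizer of $\langle q,Y^2-1\rangle$ over $Q$.

ii) Let $\hat S=\{j:\hat q_j\ge1/2\}$.

iii) Resample from $F_{\tilde\mu_Q}$, where $\tilde\mu_Q=\bar X^{(2)}1_{\hat S}$.

Thus $\tilde\mu_Q$ is the maximum likelihood estimate in the selected submodel, computed from the second part. Step i) subtracts 1 for each coordinate, where unbiased risk estimation would subtract 2. It aims at bias alone. The estimate does not depend on $m$.

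**Theorem 3:** *For every sieve $Q$ and every $\mu\in R^p$,*

$$R_{m,n}(\tilde\mu_Q,\mu)\le C\big[m\{b(Q,\mu)+w(Q)/n\}\big]^{1/2}.\tag{4.4}$$

**Proof:** Write $U\prec V$ if $E\max(U,t)\le E\max(V,t)$ for all real $t$. Equivalently, $Ef(U)\le Ef(V)$ for all nondecreasing convex $f$. We have $E\max(\xi_1,t)=t_++\frac12e^{-|t|}$.

If $Ee^U=1$, then $E\max(U,t)\le\log(1+e^t)\le t_++e^{-|t|}$, so $U\prec2\xi_1$. The variable $U=(Z_1^2-1)/4$ has mean 0 and $Ee^{\pm U}<e/2$. Since $x_+\le e^{x-1}$, it satisfies $U\prec\xi_1$. Hence, for every real $a$,

$$2aZ_1-a^2/2\prec8\xi_1,\qquad Z_1^2-1\prec4\xi_1.\tag{4.5}$$

A maximum of linear forms with nonnegative coefficients is convex and nondecreasing in each variable. We may therefore apply (4.5) inside such a maximum, one coordinate at a time. In particular,

$$E\max_{q\in Q}\langle q,Z^2-1\rangle\le4w(Q).\tag{4.6}$$

Now write $Y=\nu+Z$ with $\nu=\sqrt{n_1}\mu$. Let $L(q)=\langle1-q,\nu^2\rangle$, let $q^*$ minimize $L$ on $Q$, and put $d=\hat q-q^*$. From $\langle d,Y^2-1\rangle\ge0$ we get

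$$L(\hat q)\le L(q^*)+\langle d,2\nu Z+Z^2-1\rangle.$$

Also $\langle d_++d_-,\nu^2\rangle\le L(\hat q)+L(q^*)$. Together these give

$$\tfrac12L(\hat q)\le\tfrac32L(q^*)+\langle d,Z^2-1\rangle+\langle d_+,2\nu Z-\nu^2/2\rangle+\langle d_-,-2\nu Z-\nu^2/2\rangle.$$

The first inner product has expectation at most $4w(Q)$ by (4.6). Bound each of the other two by its maximum over $q\in Q$, and apply (4.5) and then (4.3) with $\varphi_j(x)=(x-q_j^*)_\pm$. Each has expectation at most $8w(Q)$. Thus $EL(\hat q)\le3L(q^*)+40w(Q)$. With (4.2), this yields

$$E|\mu1_{\hat S^c}|^2\le6b(Q,\mu)+80w(Q)/n_1,\qquad k:=\#\hat S\le36w(Q)^2.\tag{4.7}$$

Condition on the first part of the sample and put $\lambda=m/n_2$. Then $\Delta=\sqrt\lambda Z1_{\hat S}-\sqrt m\,\mu1_{\hat S^c}$ with a new standard normal $Z$. Dropping the second term changes $H(\Delta)$ by at most $\sqrt m|\mu1_{\hat S^c}|$. By the Gaussian Poincaré inequality, $H(\sqrt\lambda Z1_{\hat S})$ has variance at most $\lambda1(k\ge1)$.

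The mean of $H(\sqrt\lambda Z1_{\hat S})$ differs from $H(0)$ by at most the variational distance between $\mathcal N(0,(1+\lambda)I_k)$ and $\mathcal N(0,I_k)$. By Pinsker's inequality this is at most $\lambda\sqrt k$, as in example 3.1 of Axelrod et al. (2022). The conditional risk is therefore at most

$$\sqrt m|\mu1_{\hat S^c}|+(\lambda\sqrt k)^{1/2}+\lambda\sqrt k.$$

Now (4.4) follows from (4.7) and the fact that the risk never exceeds 1. □

## 5. Good sieves exist

Define

$$W_n(\mathcal M)=\inf_Q\Big\{\sup_{\mu\in\mathcal M}b(Q,\mu)+\frac{w(Q)}n\Big\}.\tag{5.1}$$

Theorem 3 gives $R_{m,n}(\mathcal M)\le C(mW_n)^{1/2}$. A test only has to notice that a signal is present, while by (4.7) a sieve locates almost all of it. For solid models the two tasks turn out to have nearly the same difficulty.

**Theorem 4:** *For every model, $\epsilon_n^2\le CW_n(\mathcal M)$. If $\mathcal M$ is solid, then also*

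$$W_n(\mathcal M)\le C\epsilon_n^2\log(e+n\epsilon_n^2).\tag{5.2}$$

The first inequality is attained by the test which rejects for large values of $\max_{q\in Q}\langle q,n\bar X^2-1\rangle$. For the second, we show that the absence of a good sieve produces, by duality, a prior on $\mathcal M$ that no test can detect. Both proofs are in the appendix.

**Proof of Theorem 1:** The upper bound follows from theorems 3 and 4. For the lower bound, note that $\bar X/\sqrt2$ is distributed as the mean of $2n$ observations from $F_{\mu/\sqrt2}$, and that $\mu/\sqrt2\in\mathcal M$. Hence $\epsilon_n^2\le2\epsilon_{2n}^2$, and (3.3) applies. □

**Note:** By (4.7), the minimax mean squared error over any model is at most $C(W_n+nW_n^2)$. Over a solid model with $n\epsilon_n^2\ge1$ it is therefore at most $Cn\epsilon_n^4\log^2(e+n\epsilon_n^2)$. This is a quadratic relation between estimation and testing of the type found by Jia and Polyanskiy (2025), here without convexity or compactness.

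## 6. Examples of success and failure

**Example 1** *Sparse means:* Let $\mathcal M$ consist of the vectors with at most $r$ nonzero coordinates, $1\le r\le p$. It is known that

$$n\epsilon_n^2\asymp r\log(1+\sqrt p/r),\tag{6.1}$$

where $\asymp$ means equality up to constant factors; see Baraud (2002) and Collier et al. (2017). Here *the bootstrap can be made to work for all statistics if and only if $m\epsilon_n^2\to0$*. The argument through variational distance requires $mr\log(ep/r)=o(n)$.

Only sufficiency needs proof. Let $t^2=\max\{0,\log(p/r^2)\}$, so that (6.1) is of order $rt^2+\min(r,\sqrt p)$. Let $\tilde\mu$ be $\bar X$ soft thresholded at $t/\sqrt n$. We may assume $\lambda=m/n\le1/2$.

Put $Z=\sqrt n(\bar X-\mu)$. Let $\zeta_j=Z_j$ on the support of $\mu$, and $\zeta_j=\operatorname{sgn}(Z_j)(|Z_j|-t)_+$ elsewhere. Then $|\Delta-\sqrt\lambda\zeta|\le t\sqrt{\lambda r}$, and $H(\sqrt\lambda\zeta)$ has variance at most $\lambda$.

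The chi square divergence of the law of $Z'+\sqrt\lambda\zeta$ from that of $Z'$ is $\prod_jE\cosh(\lambda\zeta_j\zeta_j')-1$, where $\zeta'$ is an independent copy of $\zeta$. A factor on the support is $(1-\lambda^2)^{-1/2}\le1+\lambda^2$. Any other factor is at most $1+\lambda^2e^{-t^2}$, because $P(|Z_1|>t+x)\le e^{-t^2/2}P(|Z_1|>x)$ for $x\ge0$. Hence

$$R_{m,n}(\tilde\mu,\mu)\le t\sqrt{\lambda r}+\sqrt\lambda+\big[\exp\{2\lambda^2\min(p,r^2)\}-1\big]^{1/2}\to0.$$

This model also shows that the logarithm in (5.2) cannot be removed. If a sieve has finite approximation error then, for each set $S$ of $r$ coordinates, it contains some $q_S$ equal to 1 on $S$. Take $S$ to be the positions of the $r$ largest $\xi_j$, with $p\ge2r$. Given $S$, the mean of $\xi_j$ is a constant $\alpha\ge c\log(p/r)$ on $S$, and $-\alpha r/(p-r)$ elsewhere. By (4.2),

$$w(Q)\ge E\langle q_S,\xi\rangle\ge\alpha r\{1-3w(Q)\sqrt p/(p-r)\}.$$

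For $p=\lceil r^2\log^2r\rceil$ and large $r$, this gives $nW_n\ge cr\log r$, while $n\epsilon_n^2\asymp r\log\log r$. So (5.2) is sharp up to an iterated logarithm. □

**Example 2** *Spatially inhomogeneous signals:* Let $s>1$ and consider the Besov body

$$\sum_{k=1}^{2^l}|\mu_{lk}|\le2^{-l(s-1/2)},\qquad0\le l\le\lceil\log_2n\rceil.$$

The higher levels that we omit would contribute at most $1/n$ to $|\mu|^2$. With constants depending on $s$, we have $\epsilon_n^2\asymp n^{-1+1/(4s)}$ (Lepski and Spokoiny (1999)), while the minimax mean squared error is of order $n^{-1+1/(2s+1)}$ (Donoho and Johnstone (1998)).

The argument through variational distance thus stops at $m=o(n^{1-1/(2s+1)})$. By theorem 1, $m=o(n^{1-1/(4s)}/\log n)$ is sufficient and $m=o(n^{1-1/(4s)})$ is necessary. □

**Example 3** *Convexity is no substitute for solidity:* We construct symmetric convex models such that, for all large $n$,

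$$\epsilon_n^2\le Cn^{-1/3},\qquad R_{m,n}(\mathcal M)\ge1/20000\quad\text{for every }m\ge1.\tag{6.2}$$

Let $k=\lceil n^{4/3}\rceil$ and $N=\lceil e^{30n}\rceil$. By theorem 1 of Raskutti, Wainwright and Yu (2010), a $k\times N$ matrix $G$ with independent $\mathcal N(0,1/k)$ entries satisfies, with probability tending to 1,

$$|Gx|\ge\tfrac14|x|-9(k^{-1}\log N)^{1/2}\sum_i|x_i|\qquad\text{for all }x.$$

Since $\log N=o(k)$, all its columns also have length at most 2 with probability tending to 1. Fix a $G$ with both properties, and let

$$\mathcal M=\Big\{(Gx,x):\sum_i|x_i|\le1\Big\}\subset R^{k+N}.$$

On $\mathcal M$ we have $|\mu|^2\le33|Gx|^2+Cn^{-1/3}$. The chi square test on the first $k$ coordinates detects $|Gx|^2\ge C\sqrt k/n$. This proves the first part of (6.2).

Suppose the second part fails for some $m$. Let $\mu_i$ be the point of $\mathcal M$ for which $x$ is the $i$th unit vector. Given $J\subset\{1,\ldots,N\}$, apply theorem 2 with $\delta=1/20000$ and $\Pi$ the projection on the coordinates $k+i$, $i\in J$. It gives a rule which decides from $2n$ observations on $F_{\mu_i}$ whether $i\in J$, and is correct with probability at least $3/4$.

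Let $i$ be uniformly distributed, with posterior probabilities $\pi_i$. The mutual information between $i$ and the data is at most $n\max_i|\mu_i|^2\le5n$. Fano's inequality gives

$$E\sum_i\pi_i^2\le E\max_i\pi_i\le\frac{5n+\log2}{\log N}\le\frac15.$$

The best rule for a given $J$ is correct with probability $\frac12+\frac12E|\sum_{i\in J}\pi_i-\sum_{i\notin J}\pi_i|$. Averaged over all $J$, this is at most $\frac12+\frac12\,5^{-1/2}<\frac34$, a contradiction. □

## 7. Conclusions

- In a solid normal model the permissible resample size is $\epsilon_n^{-2}$, to within a logarithm. Subsampling allows any $m=o(n)$. The factor $n\epsilon_n^2$ is therefore essentially the loss from resampling independently from a fitted normal distribution.
- A sieve always reaches this limit to within the logarithm. The sieves that do so need not be nested, and the submodel is selected for small bias rather than small mean squared error.
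- In other models detection is still necessary, but example 3 shows that it need not be sufficient.

Three limitations remain. We do not know whether the logarithm is needed in theorem 1, although example 1 shows that it is nearly sharp in theorem 4. The sieve in theorem 4 is obtained by duality, and we make no claim about computation. Finally, our lower bound concerns resampling from normal shifts. It does not apply to the empirical distribution, which works for all statistics whenever $m=o(\sqrt n)$.

## Appendix

The key to (5.2) is the following bound on the inner product of two independent nonnegative vectors. Nonnegativity is essential: a vector of $A$ independent signs satisfies the other hypotheses, and the inner product of two copies is of order $\sqrt A$.

**Lemma 2:** *Let $A\ge1$ and $\ell=\log(eA)$. Let $y$ be a random vector taking finitely many values in $[0,\infty)^p$, with $|y|^2\le A$ and*

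$$Ee^{\langle s,y\rangle}\le e^{2+2|s|^2}\qquad\text{for all }s\ge0.$$

*If $y'$ is an independent copy of $y$, then $E\exp\{\langle y,y'\rangle/(48\ell)\}\le2$.*

**Proof:** Let $\omega\ge0$ be a function of $y$ with $E\omega=1$. The entropy inequality and Jensen's inequality give, for $s\ge0$,

$$\langle s,E\omega y\rangle\le E\omega\log\omega+\log Ee^{\langle s,y\rangle}\le\log E\omega^2+2+2|s|^2.$$

Taking $s=E\omega y/4$, we obtain

$$|E\omega y|^2\le8(2+\log E\omega^2).\tag{a}$$

For $J=(j_1,\ldots,j_r)\in\{1,\ldots,p\}^r$, put $y^J=y_{j_1}\cdots y_{j_r}$ and $a_J=Ey^J$. Then

$$M_r:=E\langle y,y'\rangle^r=\sum_Ja_J^2,\qquad M_0=1.$$

We may assume that $y$ is not identically 0, so that $M_r>0$. If $a_J=0$ then $y^J=0$ almost surely, and we omit such $J$ below. Apply (a) with $\omega=y^J/a_J$ to get

$$M_{r+1}=\sum_J|Ey^Jy|^2\le8\sum_Ja_J^2\Big\{2+\log\frac{E(y^J)^2}{a_J^2}\Big\}.\tag{b}$$

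Now $\sum_JE(y^J)^2=E|y|^{2r}\le A^r$. Concavity of the logarithm, with weights $a_J^2/M_r$, gives

$$M_{r+1}\le8M_r\{2+\log(A^r/M_r)\}\le24\ell(r+1)\max(1,M_r).\tag{c}$$

The last step uses $x\log(1/x)\le1$. By induction $M_r\le(24\ell)^rr!$. Summing the exponential series completes the proof. □

**Proof of Theorem 4:** We first show that $\epsilon_n^2\le CW_n$. Fix a sieve, and write $w=w(Q)$ and $b=\sup_{\mathcal M}b(Q,\mu)$.

If $w<1/6$, then (4.2) shows that all weights are below $1/2$. Hence $|\mu|^2\le2b$ on $\mathcal M$, and $\epsilon_n^2\le2b$.

If $w\ge1/6$, reject when $\max_q\langle q,n\bar X^2-1\rangle>32w$. This maximum is nonnegative, so (4.6) and Markov's inequality bound the level by $1/8$. Under $\mu\in\mathcal M$, the term with $q$ attaining $b(Q,\mu)$ has mean at least $n|\mu|^2-nb$ and variance at most $18w^2+4n|\mu|^2$. By Chebyshev's inequality the power is at least $7/8$ once $n|\mu|^2\ge C(nb+w)$. This proves the first assertion.

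We turn to (5.2). Put $\rho=n\epsilon_n^2$, which is finite, and $\mathcal K=\sqrt n\,\mathcal M$.

Suppose first that $\rho<1$. Then $|\nu|^2\le\rho$ on $\mathcal K$. Otherwise, by shrinking, $\mathcal K$ would contain a point with $\rho<|\nu|^2\le1$. The variational distance between $\mathcal N(\nu,I_p)$ and $\mathcal N(0,I_p)$ would be below $1/2$, contrary to (2.3). Thus $Q=\{0\}$ gives $W_n\le\epsilon_n^2$.

Now suppose $\rho\ge1$. Let

$$A=1000\rho\log(e+\rho),\qquad\ell=\log(eA).$$

Since $\ell\le10\log(e+\rho)$,

$$A/(96\ell)>\rho.\tag{d}$$

We shall find a sieve with $w(Q)\le2A$ and $b(Q,\nu)\le A$ on $\mathcal K$. This gives $nW_n\le3A$, as required.

*Step 1: Duality.* The argument uses Fernique's device of writing an expected maximum as a maximum over couplings. It is analogous to the duality between fractional covers and spread measures in Talagrand (2010).

Fix $\nu_1,\ldots,\nu_N\in\mathcal K$, put $u_i=\nu_i^2$, and let

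$$D_i=\{q\in[0,\infty)^p:\langle(1-q)_+,u_i\rangle\le A\}.$$

These sets are nonempty, closed and convex. They are also closed under increasing any coordinate. We claim that

$$\gamma:=\inf\big\{E\max(0,\langle q_1,\xi\rangle,\ldots,\langle q_N,\xi\rangle):q_i\in D_i\big\}\le2A.\tag{e}$$

Suppose instead that $\gamma>2A$. The expectation in (e) is the maximum of $\sum_i\langle q_i,E\alpha_i\xi\rangle$ over functions $\alpha_i(\xi)\ge0$ with $\sum_i\alpha_i\le1$. By weak-star compactness, the arrays $(E\alpha_i\xi)_{i\le N}$ form a compact convex subset of $R^{pN}$. The minimax theorem for a bilinear form on two closed convex sets, one of them compact, therefore provides $\alpha_1,\ldots,\alpha_N$ with

$$\sum_i\inf_{q\in D_i}\langle q,E\alpha_i\xi\rangle>2A.$$

Let $\pi_i=E\alpha_i$, and discard the indices with $\pi_i=0$. Put $x_i=E\alpha_i\xi/\pi_i$ and $\beta_i=\inf_{q\in D_i}\langle q,x_i\rangle$. A negative coordinate of $x_i$ would make $\beta_i=-\infty$. Hence

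$$x_i\ge0,\qquad\beta_i\ge0,\qquad\sum_i\pi_i\le1,\qquad\sum_i\pi_i\beta_i>2A.\tag{f}$$

By Jensen's inequality, for $s\in[0,1/2]^p$,

$$\sum_i\pi_ie^{\langle s,x_i\rangle}\le Ee^{\langle s,\xi\rangle}=\prod_j(1-s_j^2)^{-1}\le e^{4|s|^2/3}.\tag{g}$$

*Step 2: A random vector of energies.* There is a $\tau\ge1$ for which the set $\Gamma=\{i:\beta_i>\tau A\}$ has $\sum_\Gamma\pi_i\ge e^{-\tau}$. Otherwise integration over $\tau$ would give $\sum\pi_i\beta_i\le(1+e^{-1})A$, contrary to (f). For $i\in\Gamma$,

$$\sum_j\min(x_{ij}/\tau,u_{ij})>A.\tag{h}$$

Indeed, if (h) failed, the indicator $q$ of $\{j:x_{ij}/\tau<u_{ij}\}$ would belong to $D_i$ and have $\langle q,x_i\rangle\le\tau A$.

By (h) we can choose $v_i$ with $0\le v_i\le\min(x_i/\tau,u_i)$ and $\sum_jv_{ij}=A$. Let $v$ equal $v_i$ with probability proportional to $\pi_i$, $i\in\Gamma$. By (g) and Jensen's inequality,

$$Ee^{\langle s,v\rangle}\le\big(e^\tau e^{4|s|^2/3}\big)^{1/\tau}\le e^{1+4|s|^2/3},\qquad s\in[0,1/2]^p.\tag{i}$$

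Call coordinate $j$ *small* if $v_j\le1$ and *large* otherwise. For one of these two types, the event that the coordinates of that type sum to at least $A/2$ has probability at least $1/2$. Fix that type and condition on that event from now on.

Let $\bar v$ be $v$ with the coordinates of the other type set to 0. Put $y=\bar v$ if the chosen type is small, and $y=\bar v^{1/2}$ if it is large. In both cases $y\le\min(v,v^{1/2})$. Hence $|y|^2\le A$ and, for every $s_j\ge0$,

$$s_jy_j\le\min(s_j,\tfrac12)v_j+s_j^2/2.$$

Conditioning at most doubles the bound in (i). Therefore $Ee^{\langle s,y\rangle}\le e^{2+2|s|^2}$ for all $s\ge0$, and lemma 2 applies to $y$.

*Step 3: An undetectable prior.* We use Ingster's method of random signs. Let $t=1/(48\ell)$ and $\vartheta_j=\sigma_j(t\bar v_j)^{1/2}$, where the $\sigma_j$ are independent symmetric signs, independent of $\bar v$. Since $\mathcal K$ is solid, $\vartheta\in\mathcal K$. By (d),

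$$|\vartheta|^2\ge tA/2=A/(96\ell)>\rho.$$

Let $\chi^2$ be the chi square divergence of the law of $\vartheta+Z$ from that of $Z$. With primes denoting independent copies,

$$1+\chi^2=Ee^{\langle\vartheta,\vartheta'\rangle}=E\prod_j\cosh\{t(\bar v_j\bar v_j')^{1/2}\}\le Ee^{t\langle y,y'\rangle}\le2.\tag{j}$$

Here we used $\log\cosh x\le x^2/2$ in the small case, and $\log\cosh x\le|x|$ in the large case.

By (j) the variational distance between the two laws is at most $1/2$. Every test therefore has error probabilities adding to at least $1/2$ against this prior. This contradicts the definition of $\epsilon_n$, and (e) is proved.

*Step 4: The sieve.* Let $\nu_1,\nu_2,\ldots$ be dense in $\mathcal K$. For each $N$, choose $q_1^{(N)},\ldots,q_N^{(N)}$ for which the expectation in (e) is at most $2A+1/N$. Replace each by its coordinatewise minimum with 1. This preserves membership in $D_i$. By (4.3) it does not increase the expectation.

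Pass to a diagonal subsequence along which $q_i^{(N)}\to q_i\in[0,1]^p$ for every $i$. Let $Q$ be the closure of $\{0,q_1,q_2,\ldots\}$. Dominated convergence for each finite subfamily, followed by monotone convergence, gives $w(Q)\le2A$. Finally, $b(Q,\nu_i)\le A$ for all $i$ and $b(Q,\cdot)$ is continuous, so $b(Q,\nu)\le A$ throughout $\mathcal K$. □
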